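\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\reason}{C_{\mathrm{reason}}}
\newcommand{\cMIR}{C_{\mathrm{cMIR}}}
\newcommand{\wMIR}{C_{\mathrm{wMIR}}}
\newcommand{\CG}{C_{\mathrm{CG}}}
\newcommand{\pCG}{C_{\mathrm{pCG}}}

\title{Dominance by Monotonicity in Cut-based Conflict Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
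\maketitle

\begin{abstract}
Cut-based conflict analysis replaces the reason for a propagation by a cut that
gives the same bound without rounding. Mexi, Serrano, Berthold, Gleixner, and
Nordstr\"om obtain such a cut by complementation and mixed integer rounding
(MIR). They prove that it dominates the earlier reductions, which weaken the
reason and then take an MIR or Chv\'atal-Gomory cut. We give a simpler,
self-contained proof. The three reductions are values of one nondecreasing map
at three ordered coefficient vectors, so both dominance relations follow at
once. The argument also covers division after partial weakening. We close with
a short proof of the extension to mixed binary programs.
\end{abstract}

\section{Introduction}

Learning from conflicts is central to Boolean satisfiability solving
\citep{MS99} and has become a standard part of mixed integer programming (MIP)
\citep{Ach07}. In its classical form it learns clauses. Pseudo-Boolean solvers
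can learn general linear inequalities: they add a violated constraint to the
\emph{reason} for an earlier propagation, with multipliers that cancel the
propagated variable. If that propagation involved rounding, the sum need not be
violated. The reason is therefore first \emph{reduced} to a valid inequality
that yields the rounded bound over the reals.

Several reductions are in use. \citet{CK05} combine weakening with saturation.
\citet{EN18} combine it with division, that is, with a Chv\'atal-Gomory (CG)
cut, and \citet{LMW20} refine this by weakening only partially. Further variants
are studied by \citet{LDBG25}. On the MIP side, \citet{MBGN23} replace the CG
cut by a mixed integer rounding (MIR) cut, which gives the \emph{wMIR}
reduction. \citet{MSBGN24} then replace weakening by complementation. Their main
theorem is that the resulting \emph{cMIR} reduction propagates without rounding
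and dominates both the wMIR and the CG reduction.

\subsection{The Question Studied Here and Our Contribution}

We ask how little is needed to prove this theorem. The only proof we know is
that of \citet[Sections~4 and~5]{MSBGN24}, which compares the cuts after they
have been computed. It splits the variables into three classes, rewrites the
cMIR cut in several steps, discards one class of terms, and matches what remains
with the wMIR cut. The comparison with the CG cut is a separate result, imported
from \citet[Lemma~4]{MBGN23}.

We compare the constraints \emph{before} they are rounded. In the complemented
variables, weakening only raises coefficients, and a CG cut is an MIR cut taken
after raising them further. All three reductions are thus the same cut $R$,
applied to coefficient vectors
\[
  c\;\le\;w\;\le\;\ceil{w}.
\]
Dominance follows because the MIR function is nondecreasing. The comparison
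never evaluates this function at a fractional argument, and it needs no
intermediate inequality and no second argument for CG cuts. It also shows that
cMIR dominates the reduction of \citet{LMW20}, which wMIR does not.

The ingredients are known. The MIR function and its monotonicity are classical
\citep{NW88}, as is the fact that the MIR cut of a given row dominates its CG
cut. The complemented form of the reason is due to \citet{MSBGN24}, and their
proof also uses that integer shifts preserve fractional parts. Our contribution
is to reduce the whole comparison to monotonicity. No proof below relies on a
cited result.

\subsection{Organization of This Note}

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:reductions} defines
the reductions. The main theorem is proved in Section~\ref{sec:dominance}.
Section~\ref{sec:mixed}, which is not needed for that proof, treats continuous
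variables, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries and Notation}
\label{sec:prelim}

Constraints have the form $\sum_j a_jx_j\ge b$ with real data. All variables are
binary until Section~\ref{sec:mixed}. We write $f(t)=t-\floor{t}$. Vectors are
compared and rounded entry by entry.

\subsection{Domains and Propagation}

The variable bounds at a point of the search form a real box $B$, the
\emph{local domain}. A constraint is \emph{infeasible} on $B$ if no point of $B$
satisfies it. A feasible constraint in which $x_k$ has coefficient $1$ implies
on $B$ that
\begin{equation}\label{eq:prop}
  x_k\;\ge\;\lambda:=b-\sup_{x\in B}\sum_{j\ne k}a_jx_j .
\end{equation}
If this improves the lower bound of $x_k$, the constraint \emph{propagates}
$x_k$ and is the \emph{reason} for the new bound. For a binary variable the
bound is rounded up to $1$. The propagation is \emph{tight} if no rounding is
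needed. Upper bounds are symmetric.

\subsection{Cutting Planes}

For $0<\beta<1$ let
\[
  \psi_\beta(t)=\floor{t}+\min\{1,f(t)/\beta\}.
\]
Between consecutive integers $k$ and $k+1$, this function rises from $k$ to
$k+1$ and then stays constant. So \emph{$\psi_\beta$ is nondecreasing and fixes
every integer}.

\begin{definition}[CG and MIR Cuts]
For $b\notin\Z$, the \emph{CG cut} \citep{Chv73} and the \emph{MIR cut}
\citep{MW01} of $\sum_ja_jx_j\ge b$ are, respectively,
\[
  \sum_j\ceil{a_j}\,x_j\ge\ceil{b}
  \qquad\text{and}\qquad
  \sum_j\psi_{f(b)}(a_j)\,x_j\ge\ceil{b}.
\]
\end{definition}

\subsection{Weakening and Complementation}

To \emph{weaken} $x_j$ is to replace the term $a_jx_j$ by its maximum over the
global bounds. For a binary variable with $a_j\ge0$, this substitutes $x_j=1$.
To \emph{complement} $x_j$ is to subtract $a_j$ from both sides and write
$a_jx_j-a_j$ as $-a_j\bar x_j$, where $\bar x_j=1-x_j$.

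\begin{lemma}\label{lem:integer}
Complementing a variable with an integer coefficient changes neither cut.
\end{lemma}

\begin{proof}
Both cuts keep integer coefficients, and for $a_j\in\Z$ we have $f(b-a_j)=f(b)$
and $\ceil{b-a_j}=\ceil{b}-a_j$. So the only effect on either cut is to subtract
$a_j$ from both sides.
\end{proof}

\section{Reductions for Pure Binary Programs}
\label{sec:reductions}

Suppose that a reason propagates $x_r$ non-tightly on $B$. Complementing the
variables with negative coefficients and scaling brings it into the following
form, which is the setting of \citet{MSBGN24}.

\begin{assumption}\label{ass:reason}
The reason is $\reason: x_r+\sum_{j\in J}a_jx_j\ge b$, with $r\notin J$ and all
$a_j\ge0$. With $P\subseteq J$ indexing the variables that are not fixed to $0$
in $B$, the propagated bound $\beta=b-\sum_{j\in P}a_j$ satisfies $0<\beta<1$.
\end{assumption}

\begin{definition}[Reductions]
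Let $W=\{j\in P:a_j\notin\Z\}$. From $\reason$ we obtain
\begin{itemize}
\item $\cMIR$ by complementing the variables in $P$ and taking the MIR cut;
\item $\wMIR$ by weakening the variables in $W$ and taking the MIR cut;
\item $\CG$ by weakening the variables in $W$ and taking the CG cut.
\end{itemize}
\end{definition}

We work in the complemented variables throughout. Put $\psi=\psi_\beta$ and
\[
  (y_j,c_j)=
  \begin{cases}
    (1-x_j,\,-a_j) & \text{if } j\in P,\\
    (x_j,\,a_j)    & \text{if } j\in J\setminus P.
  \end{cases}
\]
For $d\in\R^J$ consider the following constraint and its MIR cut:
\[
  C(d):\ x_r+\sum_{j\in J}d_jy_j\ge\beta,
  \qquad\qquad
  R(d):\ x_r+\sum_{j\in J}\psi(d_j)\,y_j\ge1 .
\]
By definition, $\reason=C(c)$ and $\cMIR=R(c)$. The validity part of the next
proof is the textbook derivation of MIR cuts \citep{Wol98}, included to keep the
note self-contained.

\begin{proposition}\label{prop:tight}
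Every $0$--$1$ solution of $C(d)$ satisfies $R(d)$. If $d_j\le0$ for all
$j\in P$, then $R(d)$ propagates $x_r\ge1$ tightly on $B$.
\end{proposition}

\begin{proof}
Let $(k_j,e_j)$ be $(\floor{d_j},f(d_j))$ if $f(d_j)<\beta$, and
$(\ceil{d_j},0)$ otherwise. At a $0$--$1$ solution of $C(d)$, the integer
$z=x_r+k^\top y$ and the number $s=e^\top y\ge0$ satisfy $z+s\ge\beta$. The cut
$R(d)$ reads $z+s/\beta\ge1$. This is clear if $z\ge1$, and if $z\le0$ then
$z+s/\beta\ge(z+s)/\beta\ge1$.

On $B$ we have $y_j=0$ outside $P$, while $\psi(d_j)\le\psi(0)=0$ on $P$. So
$\sum_j\psi(d_j)y_j$ has maximum $0$ on $B$, attained at $y=0$, and the
bound~\eqref{eq:prop} is exactly $1$.
\end{proof}

\section{Dominance Relationships}
\label{sec:dominance}

\begin{definition}[Dominance]
A constraint \emph{dominates} another if it implies the other at every real
point of the unit cube.
\end{definition}

\begin{theorem}[\citealp{MSBGN24}]\label{thm:main}
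Under Assumption~\ref{ass:reason}, $\cMIR$ dominates $\wMIR$, which dominates
$\CG$. All three hold at every $0$--$1$ solution of $\reason$ and propagate
$x_r$ tightly.
\end{theorem}

\begin{proof}
Weakening $x_j$ for $j\in W$ substitutes $y_j=0$. So the weakened reason is
$C(w)$, where $w$ is obtained from $c$ by raising the negative entries $c_j$,
$j\in W$, to zero. The complemented variables that remain have integer
coefficients, so by Lemma~\ref{lem:integer} we may take both of its cuts in the
variables $y$. As $\psi$ fixes integers,
\[
  \cMIR=R(c),\qquad \wMIR=R(w),\qquad \CG=R(\ceil{w}).
\]
Now $c\le w\le\ceil{w}$, the function $\psi$ is nondecreasing, and $y\ge0$.
Hence each of these inequalities implies the next.

By Proposition~\ref{prop:tight}, the first is valid, and therefore all three
are. They propagate tightly because $c$, $w$, and $\ceil{w}$ are nonpositive
on $P$.
\end{proof}

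The same argument shows that $\cMIR$ dominates $R(d)$ for every $d\ge c$. One
further instance is the reduction of \citet{LMW20}. For each $j\in P$, it lowers
both $a_j$ and the right-hand side by $f(a_j)$, and it then takes the CG cut.
Call the result $\pCG$.

\begin{corollary}
Under Assumption~\ref{ass:reason}, $\cMIR$ dominates $\pCG$, which dominates
$\CG$.
\end{corollary}

\begin{proof}
This partial weakening raises $c_j$ to $\ceil{c_j}$ for $j\in P$. So
$\pCG=R(\ceil{c})$ by Lemma~\ref{lem:integer}, and
$c\le\ceil{c}\le\ceil{w}$.
\end{proof}

\begin{example}
Take the reason $x_r+1.2x_1+1.8x_2+x_3\ge3.2$ with $x_1$ fixed to $0$. Then
$P=\{2,3\}$, $W=\{2\}$, and $\beta=0.4$.
\begin{center}
\begin{tabular}{lll}
\toprule
Reduction & Vector $d$ & $R(d)$ in the original variables\\
\midrule
$\cMIR$ & $c=(1.2,-1.8,-1)$    & $x_r+1.5x_1+1.5x_2+x_3\ge3.5$\\
$\wMIR$ & $w=(1.2,0,-1)$       & $x_r+1.5x_1+x_3\ge2$\\
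$\pCG$  & $\ceil{c}=(2,-1,-1)$ & $x_r+2x_1+x_2+x_3\ge3$\\
$\CG$   & $\ceil{w}=(2,0,-1)$  & $x_r+2x_1+x_3\ge2$\\
\bottomrule
\end{tabular}
\end{center}
The dominance relations can be read off the middle column. The point
$(x_r,x_1,x_2,x_3)=(1,0,0,1)$ satisfies $\wMIR$ but violates $\cMIR$ and $\pCG$,
so $\wMIR$ dominates neither of them.
\end{example}

\section{Reductions for Mixed Binary Programs}
\label{sec:mixed}

\citet[Sections~3 and~6]{MSBGN24} prove in two separate calculations that adding
a tight reason preserves infeasibility and that it preserves propagations. Both
follow from one inequality, a pointwise form of the subadditivity of slack known
from pseudo-Boolean solving \citep[see, e.g.,][]{LMW20}. We now allow continuous
variables and write constraints as $g\ge0$ with $g$ affine.

\begin{lemma}\label{lem:resolve}
Let $x_k$ have coefficient $1$ in $h$ and $-1$ in $g$, and let $h\ge0$ propagate
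$x_k\ge\lambda$ tightly on $B$. Write $x^\lambda$ for $x$ with its $k$-th entry
replaced by $\lambda$. Then $g(x)+h(x)\le g(x^\lambda)$ for all $x\in B$.
\end{lemma}

\begin{proof}
By~\eqref{eq:prop}, $h(x)\le x_k-\lambda=g(x^\lambda)-g(x)$ on $B$.
\end{proof}

Consider a subbox of $B$ in which $x_k$ has lower bound $\lambda$. In this
subbox, every solution $x$ of the \emph{resolvent} $g+h\ge0$ gives a solution
$x^\lambda$ of $g\ge0$ that differs from $x$ only in entry $k$. Hence the
resolvent is infeasible there if $g\ge0$ is, and it implies every bound that
$g\ge0$ propagates there on another variable. These are the two statements.

The mixed binary reduction of \citet{MSBGN24} eliminates the continuous
variables from a reason, so that Theorem~\ref{thm:main} applies. To verify it,
we view a reason for $x_r\ge1$ as a constraint that is infeasible on the face
$x_r=0$.

\begin{proposition}
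Let $B_0\supseteq\dots\supseteq B_t$ be nonempty domains, with $B_0$ given by
the global bounds. Assume that each step changes one bound, and that each change
on a continuous variable is propagated by a valid constraint. Let a valid
constraint propagate the binary variable $x_r$ to $1$ on $B_t$. Then resolution
and weakening on continuous variables turn it into a valid pure binary
constraint that is infeasible on $B_t$ or propagates $x_r$ to $1$ on $B_t$.
\end{proposition}

\begin{proof}
Let $D_i\subseteq B_i$ be the box with the continuous bounds of $B_i$, the
binary bounds of $B_t$, and $x_r=0$. The given constraint is infeasible on
$D_t$. We move backwards through $i=t,\dots,1$.

Suppose that the current constraint $g\ge0$ is infeasible on $D_i$. If it is
infeasible on $D_{i-1}$, keep it. Otherwise step $i$ changed a continuous bound,
by symmetry a lower bound $x_k\ge\lambda$, and $x_k$ has a negative coefficient
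in $g$, which we scale to $-1$. That propagation is tight, and
$x\mapsto x^\lambda$ maps $D_{i-1}$ into $D_i$. By Lemma~\ref{lem:resolve}, the
resolvent is infeasible on $D_{i-1}$, and we continue with it.

We end with a valid constraint that is infeasible on $D_0$. In particular, its
continuous terms have finite maxima over the global bounds. Weakening them
leaves a valid pure binary constraint that no point of $B_t$ with $x_r=0$
satisfies.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The cMIR reduction applies a monotone rounding map to the reason itself, while
the wMIR and division reductions apply the same map to relaxations of it. This
accounts for all the dominance relations proved here. As in the original
theorem, the comparison concerns the reduced reasons in a single step of
conflict analysis. It does not cover saturation-based reductions or reductions
that weaken variables fixed to $0$.

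\end{document}
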